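# Logarithmic Depth Restores Area Invariance for the Function Class of Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency spectrum of a Quantum Neural Network (QNN) with $L$ layers of $R$ Pauli encoding gates depends only on the area $A=RL$. We ask how many layers are needed for the set of representable functions to share this invariance. Let $\kappa(R,L)$ be the norm of the observable that is needed to represent every real trigonometric polynomial of degree $A$ bounded by $1$, where work qubits are allowed. It is known that $\kappa(1,A)=1$. We prove that a single layer has $\kappa(A,1)=\Theta(\log A)$, and that $\kappa$ diverges whenever $L=o(\sqrt{\log R})$. Our main result is that $\kappa(R,L)\to1$ as soon as $L/\log(2R)\to\infty$. Hence any QNN of area $A$ can be compressed to slightly more than $\log A$ layers, without adding any encoding gate, while its whole Fourier series is preserved up to one common factor $1-o(1)$. The proof rests on a dimension-free rounding theorem for almost monotone sequences of Hermitian matrices.

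## 1 Introduction

Many models in Quantum Machine Learning feed a classical input repeatedly into a trainable circuit [1]. A univariate QNN of **shape** $(R,L)$ computes

$$f(x)=\langle0|U^\dagger(x)\,M\,U(x)|0\rangle,\qquad U(x)=W^{(L+1)}S(x)W^{(L)}\cdots S(x)W^{(1)}, \tag{1}$$

with trainable unitaries $W^{(l)}$ and an observable $M$. We study the **Hamming encoding**, in which $S(x)$ applies $e^{-ixZ/2}$ to each of $R$ data qubits. The **area** $A=RL$ counts the encoding gates, and $f$ is a trigonometric polynomial of degree at most $A$ [2].

Holzer and Turkalj [3] proved that rearranging the encoding gates into another shape of equal area never changes the frequency spectrum. They point out that this says nothing about the Fourier coefficients, and they propose extending their transformations to the $W^{(l)}$ and $M$. This suggests a quantitative question: *how deep must a QNN be so that the area determines its functions, and not only its frequencies?*

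The question requires a normalisation of $M$, since the number of shots needed to estimate $f(x)$ scales with $\|M\|^2$. Let $\mathcal F(R,L)$ be the set of functions (1) with $\|M\|\le1$. Let $\mathcal T_A$ be the set of real trigonometric polynomials of degree at most $A$ that are bounded by $1$. We define the **shape overhead**

$$\kappa(R,L):=\inf\{\kappa>0 \mid \mathcal T_{RL}\subseteq\kappa\cdot\mathcal F(R,L)\}\ \ge 1 .$$

We will see that $1-1/\kappa$ is exactly the worst-case error with which the shape approximates targets from $\mathcal T_A$ uniformly.

### 1.1 Related Work and Our Contribution

For one qubit, quantum signal processing gives $\mathcal F(1,A)=\mathcal T_A$ [4, 5]. The single layer universality theorem of [2] does not control $\|M\|$. In [6], shapes of equal area are regarded as equally expressive because their spectra agree, and their trainability is compared.

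Parallel quantum signal processing [7] divides the query depth by $R$ at a measurement overhead of $\mathrm{poly}(A)\,2^{O(R)}$, for the different task of trace estimation. In phase estimation, parallel queries are optimal for a uniform prior [8], while promise problems can show a small advantage of adaptive queries [9].

We first show that the function class is not area invariant:

$$\kappa(A,1)=\Theta(\log 2A),\qquad \kappa(R,L)\ge c\,\frac{\sqrt{\log 2A}}{L}.$$

In particular, some functions of a one-qubit QNN are approximated by a single layer QNN with the same spectrum hardly better than by the zero function.

Our main result is that the invariance returns at logarithmic depth:

$$\kappa(R,L)\le1+C\Big(\frac{\log 2A}{L}\Big)^{1/7}\qquad\text{whenever } L\ge C\log 2A .$$

To our knowledge, not even a bounded overhead was known for any polylogarithmic depth. Table 1 summarises the results.

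| Shape | Overhead $\kappa$ | Worst-case error | Source |
|---|---|---|---|
| $R=1$ | $1$ | $0$ | [4, 5] |
| $L=1$ | $\Theta(\log 2R)$ | $1-\Theta(1/\log 2R)$ | **Theorem 6** |
| $L/\sqrt{\log 2R}\to0$ | $\to\infty$ | $\to1$ | **Theorem 7** |
| $L/\log 2R\to\infty$ | $\to1$ | $\to0$ | **Theorem 10** |
| arbitrary | $O(\log 2R)$ | $1-\Omega(1/\log 2R)$ | **Corollary 11** |

*Table 1: Overhead of shapes that all have the frequency spectrum $\{-A,\dots,A\}$.*

Our tools have the following origins. The factorisations in Section 3 are close to those Pisier [10] uses for power bounded operators. The single layer upper bound adapts Peller's dyadic argument [11]. Theorem 7 is an application of the example of Foguel and Lebow [12, 13]. For one layer, that example gives the exponent $1/2$ of the logarithm, and conditional bases as in [14] lead to exponents below $1$. We reach the exponent $1$ by a different construction.

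In the main theorem, the duality step is a form of the semidefinite duality for query algorithms [15], and our averaging over layers is related to the clock construction of [16]. We have not found the rounding theorem (Theorem 8) in the literature. Its bisection is in the spirit of the Rademacher–Menshov argument.

### 1.2 Structure of the Paper

Section 2 fixes notation. Section 3 describes $\mathcal F(R,L)$ by matrix factorisations. Section 4 treats shallow QNNs, and Section 5 contains the main theorem. The longer proofs are given in Appendices A–C.

## 2 Notations

Logarithms are to base $2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $z=e^{ix}$ and write $\hat g(n)$ for the coefficient of $z^n$ in $g$. The supremum norm on the unit circle is $\|g\|_\infty$. A *polynomial* has only non-negative powers of $z$. For a Hermitian matrix or form $X$ we write $X[y]:=\langle y|X|y\rangle$. Scalars in matrix inequalities stand for multiples of the identity.

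We use two classical facts.

- **Fejér.** Multiplying $\hat g(j)$ by a triangle $\max(0,1-|j-a|/n)$, with integers $a$ and $n\ge1$, does not increase $\|g\|_\infty$.
- **Bernstein–Szegő** [17, Section 5.1]. Every $f\in\mathcal T_A$ satisfies $f^2+(f'/A)^2\le1$.

We also need the basic result of quantum signal processing.

**Lemma 1 (Quantum Signal Processing [4, 5]).** *Let $p$ be a polynomial of degree at most $n$ with $\|p\|_\infty\le1$. There are a unit vector $\psi_0\in\mathbb C^2$ and unitaries $U_j$ such that, with $\psi_{j+1}:=U_j\,\mathrm{diag}(1,z)\,\psi_j$, the first entry of $\psi_n$ is $p$.*

## 3 Quantum Neural Networks and Chains

**Definition 2 (Function Class).** $\mathcal F(R,L)$ consists of all functions (1) with arbitrary unitaries $W^{(l)}$ and $\|M\|\le1$. Besides the $R$ data qubits, the circuit may use **work qubits**, on which $S(x)$ acts trivially. They do not count towards the area.

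Up to a global phase, $S(x)=\sum_{t=0}^Rz^t\Pi_t$, where $\Pi_t$ projects onto Hamming weight $t$ of the data qubits. This motivates the next notion.

**Definition 3 (Chains).** A **chain** of width $R$ and length $d$ is a vector-valued polynomial

$$g(z)=V_d\Lambda_d(z)V_{d-1}\cdots V_1\Lambda_1(z)V_0 .$$

Here the $V_l$ are matrices of arbitrary compatible sizes and norm at most $1$, $V_0$ is a column, and the $\Lambda_l$ are diagonal with entries in $\{1,z,\dots,z^R\}$. The set of scalar-valued chains is $\mathcal P(R,d)$.

**Lemma 4 (QNNs are Real Parts of Chains).** *Let $A=RL$.*

*(a) $\mathcal P(R,d)$ is convex and invariant under multiplication by scalars of modulus at most $1$.*

*(b) If $f\in\mathcal F(R,L)$, then $z^Af\in\mathcal P(R,2L)$. If $p\in\mathcal P(R,2L)$, then $\mathrm{Re}(z^{-A}p)\in\mathcal F(R,L)$.*

*(c) Every $f\in\mathcal F(R,L)$ can be realised with $\lceil\log(A+1)\rceil+1$ work qubits and the observable $Z$ on one qubit.*

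The proof is in Appendix A. By (a) and (b), $\mathcal F(R,L)$ is convex and symmetric. Moreover,

$$\mathcal F(A,1)\subseteq\mathcal F(R,L)\subseteq\mathcal T_A=\mathcal F(1,A). \tag{2}$$

The first inclusion holds because a diagonal factor of width $A$ is a product of $L$ diagonal factors of width $R$. For the equality, write $(1+f)/2=|p|^2$ by the Fejér–Riesz theorem and apply Lemma 1.

**Lemma 5 (Meaning of the Overhead).** *(a) $\kappa(R,L)$ is the supremum of $\max_{f\in\mathcal T_A}\phi(f)$ over all real linear functionals $\phi$ with $\phi\le1$ on $\mathcal F(R,L)$.*

*(b) The largest uniform distance of an $f\in\mathcal T_A$ from $\mathcal F(R,L)$ is $1-1/\kappa(R,L)$.*

*Proof.* Part (a) is the bipolar theorem, since a convex set in finite dimension has the same interior as its closure.

For (b), we have $f/\kappa'\in\mathcal F(R,L)$ for all $\kappa'>\kappa$, which gives the upper bound. Conversely, let $\phi$ be as in (a), with maximum $K>0$ attained at $f$. Then $K\|f-h\|_\infty\ge\phi(f-h)\ge K-1$ for every $h\in\mathcal F(R,L)$. ∎

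## 4 Failure of Area Invariance at Small Depth

The obstruction lies at the ends of the spectrum. For an analytic function $g$ on the unit disc with $|g|\le1$, define

$$f_g:=\mathrm{Re}\Big(z^{-A}\sum_{n=0}^{A-1}\big(1-\tfrac nA\big)\hat g(n)z^n\Big),\qquad q_g:=z^Af_g .$$

By Fejér's bound, $f_g\in\mathcal T_A$. We have $\hat q_g(n)=\frac12(1-\frac nA)\hat g(n)$ for $n\le A$ and $|\hat q_g(n)|\le\frac12$ for $n>A$. Therefore

$$\big|\hat q_g(n)-\tfrac12\hat g(n)\big|\le n/A\qquad\text{for all } n\ge0. \tag{3}$$

A bounded target can thus carry information at each of about $\log A$ dyadic distances from the extreme frequency. A single layer has to divide its amplitude among these scales.

**Theorem 6 (Overhead of a Single Layer).** *For all $A\ge1$,*
$$c\log(2A)\le\kappa(A,1)\le C\log(2A).$$

A few more layers do not remove the obstruction.

**Theorem 7 (Overhead of Shallow QNNs).** *For all shapes,*
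$$\kappa(R,L)\ge c\,\sqrt{\log(2RL)}\,/L.$$

Both theorems are proved in Appendix B. The lower bounds hold in particular for QNNs without work qubits.

## 5 Area Invariance at Logarithmic Depth

### 5.1 Almost Monotone Sequences

A real sequence that is increasing up to an error $\epsilon$ is $\epsilon$-close to its running maximum. Hermitian matrices have no running maximum. The following theorem serves as a substitute.

**Theorem 8 (Rounding).** *Let $N=2^m$ with $m\ge1$. Let $Y_0=0,Y_1,\dots,Y_N$ be Hermitian operators on a finite-dimensional Hilbert space $\mathcal H$ with*
$$-\epsilon\le Y_b-Y_a\le\gamma\qquad\text{for all } a<b,$$
*where $\epsilon,\gamma\ge0$. Then there are operators $0=Y_0'\le Y_1'\le\dots\le Y_N'=Y_N+\epsilon$ with*
$$\|Y_s'-Y_s\|\le2\sqrt{\gamma\epsilon m}+4\epsilon m\qquad\text{for all } s.$$

*Proof.* For a dyadic interval of integers $I=[a,b)\subseteq[0,N)$, put $B_I:=(Y_b-Y_a+\epsilon)^{1/2}$. If $I$ has halves $I'$ and $I''$, then
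$$\|B_{I'}y\|^2+\|B_{I''}y\|^2=\|B_Iy\|^2+\epsilon\|y\|^2 .$$
Hence there is a unitary $J_I$ on $\mathcal H\oplus\mathcal H$ with $J_I(B_Iy,\sqrt\epsilon\,y)=(B_{I'}y,B_{I''}y)$ for all $y$.

We define isometries from $\mathcal H$ to $\ell^2(I;\mathcal H)$ recursively. For singletons let $V_I:=\mathrm{Id}$. Otherwise let
$$V_Iy:=(V_{I'}\oplus V_{I''})J_I(y,0),\qquad Q_Iy:=(V_{I'}\oplus V_{I''})J_I(0,y).$$

The ranges of the $Q_I$ are pairwise orthogonal in $\ell^2([0,N);\mathcal H)$. This is clear for disjoint intervals. If $I\subsetneq\tilde I$, then the restriction of $Q_{\tilde I}y$ to $I$ lies in the range of $V_I$, which is orthogonal to the range of $Q_I$.

The vectors $h_I:=V_IB_Iy$ depend linearly on $y$ and satisfy
$$h_I=h_{I'}+h_{I''}-\sqrt\epsilon\,Q_Iy. \tag{4}$$
Let $P_s$ be the restriction to $[0,s)$, and define $Y_s'[y]:=\|P_sh_{[0,N)}\|^2$. This sequence is increasing and has the stated endpoints.

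Now let $0<s<N$ and $\|y\|=1$. Apply (4) successively to the at most $m$ dyadic intervals $[a,b)$ with $a<s<b$. This gives $P_sh_{[0,N)}=u-P_sw$. Here $\|w\|^2\le\epsilon m$ by orthogonality, and $u$ is the sum of the $h_I$ over a partition of $[0,s)$ into $m'\le m$ dyadic intervals. Thus $\|u\|^2=Y_s[y]+m'\epsilon\le\gamma+\epsilon m$, and
$$|Y_s'[y]-Y_s[y]|\le2\|u\|\|w\|+\|w\|^2+\epsilon m\le2\sqrt{\gamma\epsilon m}+4\epsilon m .\qquad∎$$

### 5.2 From Wide Layers to Single Gates

By duality, a proof that chains of width $R$ cannot reach a target takes the form of a sequence of quadratic potentials that no layer can increase. The next theorem says that such potentials also constrain the one-qubit circuits of Lemma 1, although these may adapt after every gate.

**Theorem 9 (Transfer of Potentials).** *Let $\mu$ be a finitely supported probability measure on the unit circle. Let $X_0,\dots,X_d$ be operators on $L^2(\mu)$ with $0\le X_l\le1$ and*
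$$X_l[z^ty]\le X_{l-1}[y]\qquad(1\le l\le d,\ \ 0\le t\le R,\ \ y\in L^2(\mu)). \tag{5}$$
*Let $k\ge2$ be an integer with $m:=\lceil\log(Rk)\rceil\le k<d/2$. Then every polynomial $p$ of degree at most $(d-2k)R$ with $\|p\|_\infty\le1$ satisfies*
$$X_d[p]\le X_0[1]+32\,\frac dk\sqrt{\frac mk}.$$

The theorem sacrifices $2k$ layers. Because the output of a QNN is real, the Bernstein–Szegő inequality recovers the lost degrees at a small cost in amplitude. This leads to our main result.

**Theorem 10 (Asymptotic Area Invariance of the Function Class).** *There is an absolute constant $c>0$ with the following property. If $\tau:=\log(2RL)/L\le c$, then*
$$\kappa(R,L)\le1+32\,\tau^{1/7}.$$

Theorems 9 and 10 are proved in Appendix C. We have not optimised the constants.

**Corollary 11 (Critical Depth).** *Along any sequence of shapes, $\kappa(R,L)\to1$ if $L/\log(2R)\to\infty$, and $\kappa(R,L)\to\infty$ if $L/\sqrt{\log(2R)}\to0$. Moreover, $\kappa(R,L)\le C\log(2R)$ for all shapes.*

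*Proof.* The two limits follow from Theorems 10 and 7. If $\tau\le c$, the last claim follows from Theorem 10. If $\tau>c$, then $L\le C\log(2R)$. In that case (2) and Theorem 6 give $\kappa(R,L)\le C\log(2RL)\le C\log(2R)$. ∎

With work qubits, only the set of eigenvalues of the generator matters. A QNN with equal layers and the binary sub-generators $2^{r-1}Z/2$, $r=1,\dots,R$, therefore has the function class $\mathcal F(2^R-1,L)$. It uses its exponentially large spectrum at asymptotically full amplitude if $L/R\to\infty$, and it has unbounded overhead if $L/\sqrt R\to0$.

## 6 Conclusion and Outlook

We have compared the functions that QNNs of equal area represent with a bounded observable. A single layer loses a factor of order $\log A$, so no area-preserving transformation can keep both the Fourier series and the norm of the observable for all shapes. Once the target shape has many more than $\log R$ layers, such a transformation exists up to a factor $1+o(1)$ in the norm of the observable.

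Three limitations remain. First, we locate the critical depth only between $\sqrt{\log R}$ and $\log R$, and its exact order is open. Second, Theorem 10 uses about $\log A$ work qubits, and we do not know whether they can be avoided. Third, the proof establishes the existence of the trainable unitaries, but it does not provide efficient circuits for them or show that training finds them.

## Appendix A: Proof of Lemma 4

(a) Let $g,g'$ be chains and $0\le\lambda\le1$. Taking direct sums of the factors shows that $\sqrt\lambda\,g\oplus\sqrt{1-\lambda}\,g'$ is a chain. For scalar chains, multiply it by the row $(\sqrt\lambda,\sqrt{1-\lambda})$. Scalars of modulus at most $1$ can be absorbed into $V_0$.

(b) Write $\Lambda=\sum_tz^t\Pi_t$. Both $\Lambda$ and $z^R\Lambda^\dagger$ are diagonal factors of width $R$, so (1) exhibits $z^Af$ as a chain of length $2L$.

Conversely, cutting $p\in\mathcal P(R,2L)$ in the middle gives $p=u^Tv$ with chains $u,v$ of length $L$. On the circle, $u':=z^A\bar u$ is again a chain of length $L$. The chain $g=(u'\oplus v)/\sqrt2$ and the swap $M$ of its two summands satisfy
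$$M[g]=\mathrm{Re}\langle u'|v\rangle=\mathrm{Re}(z^{-A}p).$$
Extend each factor $V_l$ of $g$ to an isometry by appending coordinates. On these, all later factors act as the identity and $M$ acts as $0$. With enough work qubits, every diagonal factor is unitarily equivalent to the restriction of $\Lambda$ to an invariant subspace. The isometries between these subspaces extend to unitaries $W^{(l)}$.

(c) Up to a global phase, the state at any point of the circuit is a polynomial of degree at most $A$. Its values therefore span a space of dimension at most $A+1$. The image of this space under each $\Pi_t$ fits into the range of $\Pi_t$ once there are $\lceil\log(A+1)\rceil$ work qubits. Hence the circuit can be transported isometrically to this smaller register.

Finally, compress $M$ to the span of the final states and apply the isometry
$$y\mapsto|0\rangle\otimes\sqrt{(1+M)/2}\;y+|1\rangle\otimes\sqrt{(1-M)/2}\;y .$$
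Measuring $Z$ on the new qubit gives $M[y]$. ∎

## Appendix B: Proofs for Shallow QNNs

### B.1 Upper Bound in Theorem 6

Let $r\ge1$ be an integer, and let $q\ne0$ be a polynomial with frequencies in $[r,\min(4r,A)]$. Then
$$q(z)=\frac1r\sum_{s=0}^{r-1}\ \sum_{t=0}^{\min(4r,A)}z^t\,\hat q(s+t)\,z^s .$$
The Hankel matrix $(\hat q(s+t))$ has norm at most $\|q\|_\infty$, and the two vectors of monomials have norms $\sqrt r$ and at most $\sqrt{5r}$. Hence
$$q\in\sqrt5\,\|q\|_\infty\,\mathcal P(A,2). \tag{6}$$

For $f\in\mathcal T_A$, put $p:=\hat f(0)z^A+2\sum_{n=0}^{A-1}\hat f(n-A)z^n$. Then $\mathrm{Re}(z^{-A}p)=f$, and the $L^1$ bound for the Dirichlet kernel gives $\|p\|_\infty\le C\log(2A)$.

For $i\ge1$, let $w_i$ be the piecewise linear function with values $0,1,0$ at $2^{i-1},2^i,2^{i+1}$, extended by zero. It is one Fejér triangle plus half of another, so as a multiplier it has norm at most $3/2$. Let $p_i$ have the coefficients $w_i(n)\hat p(n)$. Then
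$$p=\hat p(0)+\hat p(1)z+\sum_{i\ge1}p_i .$$
If $2^{i+1}\le A$, then $p_i$ is also the corresponding piece of $2z^Af$, so $\|p_i\|_\infty\le3$. At most two other pieces are non-zero, and each has norm at most $C\log(2A)$. By (6) and Lemma 4(a), $p\in C\log(2A)\,\mathcal P(A,2)$. Lemma 4(b) completes the proof. ∎

### B.2 Lower Bound in Theorem 6

We place Rudin–Shapiro signs on a Cantor tree in the unit disc. For $k\ge1$ and $\omega\in\{0,1\}^k$, put
$$x_\omega:=\sum_{j=1}^k\omega_j8^{-j},\qquad\zeta_\omega:=\exp(-8^{-k}+ix_\omega),\qquad\sigma_\omega:=(-1)^{\omega_1\omega_2+\dots+\omega_{k-1}\omega_k},$$
and define $\Phi_k(q):=2^{-k}\sum_{\omega\in\{0,1\}^k}\sigma_\omega\,q(\zeta_\omega)$.

**Step 1: cancellation.** Fix $0\le h<k$, the digits $\omega_1,\dots,\omega_h$ and an exponent $t\ge0$. Consider the sum of $\sigma_\omega e^{itx_\omega}$ over the remaining digits. It equals $(1,1)\,B\,(1,1)^T$, where $B$ is a product of diagonal unitaries and $k-h-1$ copies of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Hence
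$$\Big|\,2^{h-k}\sum_{\omega_{h+1},\dots,\omega_k}\sigma_\omega\zeta_\omega^t\,\Big|\le2^{(1+h-k)/2}. \tag{7}$$

**Step 2: every $q\in\mathcal P(A,2)$ satisfies $\sum_k|\Phi_k(q)|\le C$.** Write $q=u^TVv$ with $\|V\|,\|u(1)\|,\|v(1)\|\le1$, where each entry of $u$ and $v$ is a multiple of a monomial. For $a\ge0$, let $u_a$ retain the entries of $u$ whose exponent $s$ satisfies $8^a\le s+1<8^{a+1}$. Define $v_b$ in the same way. The numbers $\alpha_a:=\|u_a(1)\|$ and $\beta_b:=\|v_b(1)\|$ satisfy $\sum\alpha_a^2\le1$ and $\sum\beta_b^2\le1$. We claim that
$$|\Phi_k(u_a^TVv_b)|\le C\,2^{-|k-a|/4}\alpha_a\beta_b. \tag{8}$$

For $a\ge k$, this follows from $\|u_a(\zeta_\omega)\|\le\exp(1-8^{a-k})\,\alpha_a$.

For $a<k$, let $h:=\lfloor(a+k)/2\rfloor$. Let $\zeta_\omega'$ have the modulus of $\zeta_\omega$ and the argument $\sum_{j\le h}\omega_j8^{-j}$. Then
$$\|u_a(\zeta_\omega)-u_a(\zeta_\omega')\|\le2\cdot8^{a-h}\alpha_a .$$
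The vector $u_a(\zeta'_\omega)$ depends only on the first $h$ digits. By (7), the average of $\sigma_\omega v_b(\zeta_\omega)$ over the other digits has norm at most $2^{(1+h-k)/2}\beta_b$. So the left side of (8) is at most $(2\cdot8^{a-h}+2^{(1+h-k)/2})\alpha_a\beta_b$, which proves the claim.

By symmetry, (8) also holds with $|k-b|$ in the exponent. Taking the geometric mean of the two bounds and using the Cauchy–Schwarz and Young inequalities, we obtain
$$\sum_k|\Phi_k(q)|\le C\sum_k\Big(\sum_a2^{-|k-a|/8}\alpha_a\Big)\Big(\sum_b2^{-|k-b|/8}\beta_b\Big)\le C .$$

**Step 3: a bounded target.** We use Carleson's interpolation theorem [18, Theorem VII.1.1]. It states that if a sequence in the disc is separated in the hyperbolic metric and $\sum(1-|\zeta|)\delta_\zeta$ is a Carleson measure, then every bounded sequence of values is interpolated by a bounded analytic function.

If two words differ within their first $j$ digits, their arguments differ by at least $\frac67 8^{-j}$. This separates points of the same level $k$, and points of different levels are separated by their moduli. It also shows that an arc of length $8^{-j}$ contains at most $2^{k-j+1}$ arguments of level $k\ge j$. The Carleson box over this arc therefore has mass at most $\sum_{k\ge j}2^{k-j+1}8^{-k}\le3\cdot8^{-j}$.

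Hence there is an analytic $g$ with $|g|\le1$ and $g(\zeta_\omega)=c\,\sigma_\omega$ for all $\omega$. In particular, $\Phi_k(g)=c$ for all $k$. By (3),
$$\big|\Phi_k(q_g)-\tfrac c2\big|\le\frac1A\sum_{n\ge0}n\,e^{-n8^{-k}}\le\frac{4\cdot64^k}{A}.$$
Summing over $k\le m:=\lfloor\log_{64}A\rfloor$ gives $\sum_k|\Phi_k(q_g)|\ge cm/2-5$.

If $f_g\in\kappa\,\mathcal F(A,1)$, then $q_g\in\kappa\,\mathcal P(A,2)$, and Step 2 yields $C\kappa\ge cm/2-5$. Together with $\kappa(A,1)\ge1$, this proves the bound. ∎

### B.3 Proof of Theorem 7

Let $\Sigma$ be the unilateral shift on $\ell^2(\mathbb N_0)$, and let $P$ project onto the coordinates $3^j$, $j\ge0$. With $\delta:=1/(2L)$, consider Foguel's operator [12]
$$\Theta:=\begin{pmatrix}\Sigma^\dagger&\delta P\\0&\Sigma\end{pmatrix}.$$
In the upper right block of $\Theta^n$, the entry $(a,b)$ equals $\delta$ if $|a-b|\le n-1$ and $(a+b+n-1)/2$ is a power of $3$. Otherwise it is $0$. For fixed $a$, this power lies in $[(a+n-1)/2,\ a+n-1]$ and is therefore unique. So each row and each column of the block has at most one non-zero entry, and $\|\Theta^n\|\le1+\delta$.

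Substituting $\Theta$ into a chain gives $\|q(\Theta)\|\le(1+\delta)^{2L}\le3$ for $q\in\mathcal P(R,2L)$. The entry $(0,0)$ of the upper right block of $q(\Theta)$ then shows that
$$\Big|\sum_{j\ge0}\hat q(n_j)\Big|\le6L,\qquad n_j:=2\cdot3^j+1. \tag{9}$$

Since $\kappa\ge1$, we may assume $A\ge3$. Let $m\ge1$ be the number of $j$ with $n_j\le A$. Following Fournier [19], put $g_0=0$, $h_0=1$ and
$$g_{j+1}=g_j+m^{-1/2}z^{n_j}h_j,\qquad h_{j+1}=h_j-m^{-1/2}z^{-n_j}g_j .$$
On the circle, $|g_m|^2+|h_m|^2=(1+1/m)^m<4$. By induction, for $j\ge1$ the frequencies of $g_j$ lie in $[1,n_{j-1}]$, those of $h_j$ lie in $(-n_{j-1},0]$, and $\hat h_j(0)=1$. Since $n_j>2n_{j-1}$, it follows that $\hat g_m(n_j)=m^{-1/2}$ for all $j<m$.

For $g:=g_m/2$, inequality (3) gives
$$\Big|\sum_j\hat q_g(n_j)\Big|\ge\frac{\sqrt m}4-\sum_{n_j\le2A}\frac{n_j}A\ge\frac{\sqrt m}4-4 .$$
By (9), $6L\,\kappa(R,L)\ge\sqrt m/4-4$. The theorem follows from $\kappa\ge1$ and $m\ge c\log(2A)$. ∎

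## Appendix C: Proofs for Logarithmic Depth

### C.1 Proof of Theorem 9

The first step divides an error that is allowed for any shift up to $R$ into equal errors for unit shifts.

**Lemma 12 (Unit Shifts).** *Let $\mu$ be as in Theorem 9, and let $k\ge2$ with $m:=\lceil\log(Rk)\rceil\le k$. Suppose that $0\le X\le1$ and $0\le D\le1/k$ on $L^2(\mu)$, and that*
$$X[z^ty]\le X[y]+D[y]\qquad(1\le t\le R).$$
*Then there is a Hermitian $E$ with $\|E\|\le\eta:=8\sqrt{m/k}$ and*
$$(X+E)[zy]\le(X+E)[y]+\frac{D[y]}R+\frac{\|y\|^2}{Rk^2}.$$

*Proof.* Let $N:=2^m$, so that $Rk\le N<2Rk$. For $0\le s\le N$ put
$$Y_s[y]:=X[y]-X[z^sy]+\frac1R\sum_{u=0}^{s-1}D[z^uy].$$
Then $Y_s\le3$ and $(Y_b-Y_a)[y]=Y_{b-a}[z^ay]$.

For a residue $r$ modulo $R$, cut $[0,s]$ at the interior points $u\equiv r$. All pieces have length at most $R$, so
$$X[z^sy]\le X[y]+D[y]+\sum_{0<u<s,\ u\equiv r}D[z^uy].$$
Averaging over $r$ gives $Y_s\ge-D\ge-1/k$.

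Multiplication by $z$ is unitary, so Theorem 8 applies with $\epsilon=1/k$ and $\gamma=3$. The differences $E_s:=Y_s'-Y_s$ satisfy $\|E_s\|\le\eta$, $E_0=0$ and $E_N=1/k$. Evaluating $Y'_{s+1}-Y'_s\ge0$ at $z^{-s}y$ gives
$$0\le Y_1[y]+E_{s+1}[z^{-s}y]-E_s[z^{-s}y].$$
Define $E[y]:=-\frac1N\sum_{s=0}^{N-1}E_s[z^{-s}y]$. The average of these inequalities over $0\le s<N$ is
$$0\le Y_1[y]-E[zy]+E[y]+\frac{\|y\|^2}{Nk},$$
which implies the claim. ∎

*Proof of Theorem 9.* By (5) with $t=0$, the $X_l$ are decreasing. For $0\le l\le d-k$ put
$$\bar X_l:=\frac1k\sum_{i=1}^kX_{l+i},\qquad D_l:=\frac{X_l-X_{l+k}}k .$$
By (5), each pair $(\bar X_l,D_l)$ satisfies the hypotheses of Lemma 12. Let $E_l$ be the resulting operator. Note also that $\bar X_l-\bar X_{l+1}=D_{l+1}$.

We average a second time, so that the corrections vary slowly with $l$. For $0\le l\le n:=d-2k$, let
$$G_l:=\frac1k\sum_{i=0}^{k-1}(\bar X_{l+i}+E_{l+i}),\qquad\bar D_l:=\frac1k\sum_{i=0}^{k-1}D_{l+i}.$$
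Then $X_d-\eta\le G_l\le X_0+\eta$ and
$$G_l[zy]-G_l[y]\le\frac1R\Big(\bar D_l[y]+\frac{\|y\|^2}{k^2}\Big). \tag{10}$$
For $l<n$, telescoping gives
$$G_{l+1}-G_l\le-\bar D_{l+1}+\frac{2\eta}k,\qquad\bar D_l\le\bar D_{l+1}+\frac1{k^2}. \tag{11}$$
Interpolate linearly by $F_{lR+r}:=(1-\frac rR)G_l+\frac rRG_{l+1}$ for $0\le r\le R$.

Apply Lemma 1 to $p$ with degree $nR$, and write $\psi_j=(u_j,v_j)$. Then $\|u_j\|^2+\|v_j\|^2=1$ in $L^2(\mu)$. For a Hermitian $F$, put $F[\psi_j]:=F[u_j]+F[v_j]$. This quantity is unchanged when $\psi_j$ is multiplied by a constant unitary. For $lR\le j<(l+1)R$, inequalities (10) and (11) therefore give
$$F_{j+1}[\psi_{j+1}]-F_{j+1}[\psi_j]=F_{j+1}[zv_j]-F_{j+1}[v_j]\le\frac1R\Big(\bar D_{l+1}[v_j]+\frac2{k^2}\Big)$$
and
$$F_{j+1}[\psi_j]-F_j[\psi_j]\le\frac1R\Big(-\bar D_{l+1}[\psi_j]+\frac{2\eta}k\Big).$$
Since $\bar D_{l+1}\ge0$ and $1/k\le\eta$, adding the two lines yields
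$$F_{j+1}[\psi_{j+1}]-F_j[\psi_j]\le\frac{4\eta}{Rk}.$$
Summing over $j<nR$, we obtain
$$X_d[p]-\eta\le G_n[\psi_{nR}]\le G_0[1]+\frac{4\eta n}k\le X_0[1]+\eta+\frac{4\eta n}k .$$
Finally, $2\eta+4\eta n/k\le4\eta d/k$, which is the claimed error. ∎

### C.2 Proof of Theorem 10

We need two more lemmas. The first produces the potentials.

**Lemma 13 (Dual Potentials).** *Let $\Phi$ be a complex linear functional on polynomials with $|\Phi|\le1$ on $\mathcal P(R,d)$. For $0\le l\le d$, there are positive semidefinite forms $\Gamma_l$ on the polynomials of degree at most $lR$ such that*
$$\Gamma_0[1]\le1,\qquad\Gamma_l[z^tg]\le\Gamma_{l-1}[g]\quad(0\le t\le R),\qquad\Gamma_d[g]=|\Phi(g)|^2 .$$

*Proof.* Identify polynomials with their coefficient vectors. For a vector-valued polynomial $g=(g_i)$, put $\rho(g):=\sum_i|g_i\rangle\langle g_i|$. Then $\rho(g')\le\rho(g)$ holds exactly if $g'=Vg$ with $\|V\|\le1$.

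Let $\mathcal K_l$ be the set of all $\rho(g)$ with $g$ a chain of length $l$. It is convex, and it contains every positive semidefinite matrix that lies below one of its elements. It also contains a positive definite matrix, because all monomials of degree at most $lR$ are chains.

We construct the $\Gamma_l$ by downward induction, maintaining $\mathrm{tr}(\Gamma_l\rho)\le1$ on $\mathcal K_l$. For $l=d$ this holds because
$$\sum_i|\Phi(g_i)|^2=\max_{\|a\|=1}|\Phi(a^Tg)|^2\le1 .$$

Given $\Gamma_l$, put $\Gamma_{l,t}[g]:=\Gamma_l[z^tg]$ and define
$$\alpha(\rho):=\sup\Big\{\sum_{t=0}^R\mathrm{tr}(\Gamma_{l,t}\rho_t)\ \Big|\ \rho_t\ge0,\ \sum_t\rho_t=\rho\Big\},$$
$$\beta(\rho):=\inf\{\lambda>0\mid\rho\le\lambda\rho'\text{ for some }\rho'\in\mathcal K_{l-1}\}.$$
The function $\alpha$ is superlinear on the positive semidefinite cone. The function $\beta$ is finite and sublinear on all Hermitian matrices.

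Suppose that $\sum_t\rho_t\in\mathcal K_{l-1}$, and write $\rho_t=\rho(g^{(t)})$. Then $\bigoplus_tg^{(t)}$ is a chain of length $l-1$, so $\bigoplus_tz^tg^{(t)}$ is a chain of length $l$. Hence $\alpha\le1$ on $\mathcal K_{l-1}$, and by scaling $\alpha\le\beta$ on the cone.

The sandwich form of the Hahn–Banach theorem gives a Hermitian $\Gamma_{l-1}$ with $\alpha(\rho)\le\mathrm{tr}(\Gamma_{l-1}\rho)\le\beta(\rho)$ for all $\rho\ge0$. The left inequality, at $\rho=|g\rangle\langle g|$, gives $\Gamma_{l-1}[g]\ge\Gamma_l[z^tg]\ge0$. The right inequality continues the induction. ∎

The second lemma frees some layers by using that the target is real.

**Lemma 14 (Degree Reduction).** *Let $f\in\mathcal T_A$, and let $n$ be an integer with $1\le n\le A/2$. There is a polynomial $p$ of degree at most $2A-n$ with*
$$\mathrm{Re}(z^{-A}p)=f\qquad\text{and}\qquad\|p\|_\infty\le1+2n/A .$$

*Proof.* The function $f+if'/A$ has the coefficients $(1-j/A)\hat f(j)$, and its modulus is at most $1$ by the Bernstein–Szegő inequality. Let $v$ have the coefficients
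$$\hat v(j)=\frac nA\max\Big(0,\,1-\frac{|j-(A-n)|}n\Big)\hat f(j).$$
Then $\|v\|_\infty\le n/A$, the frequencies of $v$ lie in $(0,A)$, and $\hat v(j)=(1-j/A)\hat f(j)$ for $j\ge A-n$. So $p:=z^A(f+if'/A-v+\bar v)$ has the required properties. ∎

*Proof of Theorem 10.* Put $d:=2L$, $k:=\lceil\tau^{1/7}L\rceil$ and $m:=\lceil\log(Rk)\rceil$. For $\tau$ small enough,
$$2\le k\le2\tau^{1/7}L\le L/4\qquad\text{and}\qquad m\le\log(2A)=\tau L\le k .$$
The error term of Theorem 9 then satisfies
$$\delta:=32\,\frac dk\sqrt{\frac mk}\le64\,\tau^{2/7}.$$

Let $\phi$ be a real linear functional with $\phi\le1$ on $\mathcal F(R,L)$, and let $K>0$ be its maximum on $\mathcal T_A$. By Lemma 5(a), it suffices to bound $K$. The functional $\phi/K$ has norm $1$, so by Carathéodory's theorem it is a finite convex combination of signed point evaluations. Thus $\phi(f)=K\int fs\,d\mu$ with a finitely supported probability measure $\mu$ and a real function $|s|\le1$.

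Define $\Phi(y):=K\int z^{-A}ys\,d\mu$ on $L^2(\mu)$. Then $|\Phi(y)|\le K\|y\|$, and
$$\mathrm{Re}\,\Phi(p)=\phi\big(\mathrm{Re}(z^{-A}p)\big)\qquad\text{for }\deg p\le2A .$$
By Lemma 4, $|\Phi|\le1$ on $\mathcal P(R,d)$. Let $\Gamma_l$ be the forms from Lemma 13. For $\lambda>0$ and $y\in L^2(\mu)$, set
$$X_l[y]:=\inf_{\deg g\le lR}\big(\lambda\,\Gamma_l[g]+\|y-g\|^2\big).$$
Minimising a positive semidefinite form over some of its variables gives a positive semidefinite form again. The choice $g=0$ shows $X_l\le1$, and $g=1$ shows $X_0[1]\le\lambda$. Replacing $(y,g)$ by $(z^ty,z^tg)$ proves (5).

For every $g$ of degree at most $dR$ we have $|\Phi(y)|\le\Gamma_d[g]^{1/2}+K\|y-g\|$. The Cauchy–Schwarz inequality therefore gives
$$|\Phi(y)|^2\le(\lambda^{-1}+K^2)\,X_d[y].$$
Choose $\lambda:=\sqrt\delta/K$. By Theorem 9, every polynomial $p$ of degree at most $2A-2kR$ satisfies
$$|\Phi(p)|^2\le(\lambda^{-1}+K^2)(\lambda+\delta)\,\|p\|_\infty^2=(1+K\sqrt\delta)^2\,\|p\|_\infty^2 .$$

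Now take $f\in\mathcal T_A$ with $\phi(f)=K$, and let $p$ be given by Lemma 14 with $n=2kR\le A/2$. With $a:=8\tau^{1/7}$, we get
$$K=\mathrm{Re}\,\Phi(p)\le\Big(1+\frac{4k}L\Big)(1+K\sqrt\delta)\le(1+a)(1+aK).$$
For $a\le1/4$, this implies $K\le1+4a=1+32\,\tau^{1/7}$. ∎
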